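# Click Fraud Resistance with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click system resists click fraud if no pattern of clicks can move an advertiser's bill far from the price of the impressions he receives. Immorlica, Jain, Mahdian and Talwar achieved this for an advertiser who always wins, against a price that never changes. We remove both assumptions. We consider one ad slot and one pay-per-click advertiser, who competes against an arbitrary sequence of per-impression prices that the provider sees as they arrive. Clicks are chosen by an adaptive adversary and are observed only when the ad is displayed. We give a mechanism that is truthful for every outcome of its coins and learns click-through rates from a given finite class $\mathcal F$ of models. Over $T$ rounds, for every bid, its expected bill is within $\tilde O(\sqrt{T\log|\mathcal F|})$ of the pay-per-impression bill, however much fraud there is. If genuine clicks follow a model in $\mathcal F$ and $C$ impressions are fraudulent, its expected regret is $\tilde O(\sqrt{T\log|\mathcal F|}+C)$. The dependence on $T$ is optimal up to logarithmic factors.

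## 1 Introduction

Advertisers like to buy clicks, because a click is easier to value than an impression. But a click is also cheap to fake, and it may cost a hundred times as much as an impression. A service provider who sells clicks would therefore like a fake click to add no more to the bill than the impression on which it occurred.

Immorlica, Jain, Mahdian and Talwar [10] showed that the method used to estimate the *click-through rate* (CTR) can have this effect. A fraudulent click raises the estimate and so lowers later prices, and for their *click-based* algorithms the two effects cancel. Their theorem covers a period in which the advertiser wins every auction against a constant price. Outside such a period there are three new difficulties.

- When prices vary, a scammer can click only on the expensive impressions. This defeats estimators that look at clicks alone (Section 6).
- When the advertiser can lose, the later discounts may fall on impressions he does not win.
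- The provider sees clicks only on displayed ads. The estimates then depend on the bid, and the advertiser has a reason to misreport it.

The last difficulty has received the most attention. Babaioff, Sharma and Slivkins [3] and Devanur and Kakade [6] proved $T^{2/3}$ lower bounds for deterministic truthful mechanisms with two advertisers. With truthfulness in expectation, regret $\tilde O(\sqrt T)$ was obtained for stochastic clicks by Babaioff, Kleinberg and Slivkins [2], and recently for adversarial clicks by Hu and Simchi-Levi [9]. Corrupted clicks are studied in [11, 1]. These works bound lost welfare or revenue. They do not show that the bill tracks the per-impression price under arbitrary clicks.

A second line of work concerns calibrated forecasts [8]. The closest notion to ours is *step calibration*, for which Qiao and Zhao [15] obtain error $O(\sqrt{T\log T})$ when every outcome is observed. Farina and Perdomo [7] study calibration with censored outcomes. Zhao and Ermon [16] use forecasts to design side payments that balance on every sequence. Our problem has an additional constraint: a single sequence of prices must serve all bids, although each bid reveals different data.

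In this paper, we show that fraud resistance, truthfulness and square-root regret can be had together. We treat one pay-per-click advertiser facing arbitrary, observed per-impression prices. This is the position of an ad network that buys impressions and resells clicks [4]. For a finite class $\mathcal F$ of CTR models, let $R=\lceil\sqrt{T\ln(T|\mathcal F|)}\rceil$. Our mechanism has the following properties.

- It posts a price per click that does not depend on the bid. It is therefore truthful for every fixed sequence of prices and clicks and every outcome of its coins.
- For every bid and every adversary, the expected bill is within $O(R\log^2T)$ of the expected pay-per-impression bill (Theorem 1).
- If genuine clicks follow a model in $\mathcal F$ and $C$ impressions are fraudulent, the expected regret is $O((R+C)\log^2T)$. With no assumption on clicks, the expected regret to the better of always and never displaying the ad is $O(R\log^2T)$ (Theorem 2).

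To our knowledge, no earlier mechanism has this combination. The standard approach, which learns only from impressions given away free, leads to $T^{2/3}$ (Section 7). We learn instead from impressions sold at discounts of many sizes, in a hierarchy of estimators. Each estimator is analyzed by a version of the charging argument of [10]. Sampling at geometrically decreasing rates is reminiscent of [11], and models are selected by exponential weights [5].

Section 2 describes the setting and Section 3 the algorithm. Sections 4 and 5 prove the two theorems. Section 6 gives negative results. Section 7 discusses self-reported acquisitions, several pay-per-click advertisers, and computation.

## 2 Setting

The advertiser has a value $v\in[0,1]$ per click and submits one bid $b\in[0,1]$. In round $t=1,\dots,T$, the provider sees a context $z_t$ and a price $p_t\in[0,1]$ at which it could sell the impression elsewhere. A bit $x_t$ says whether the ad would be clicked if displayed. An adversary chooses $(z_t,p_t,x_t)$, possibly at random. He knows the entire past, including the provider's earlier coins, but not the coins of round $t$.

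A *pricing algorithm* defines a price per click $r_t\ge0$ from $z_t$, $p_t$, the past and its coins, without reference to $b$. The ad is displayed if and only if $r_t\le b$, and the advertiser then pays $r_tx_t$. This is the auction of [10], with $p_t/r_t$ in the role of the estimated CTR.

For fixed contexts, prices, clicks and coins, the advertiser's utility is
$$\sum_t\mathbf 1[r_t\le b]\,(v-r_t)x_t .$$
This is maximized by $b=v$. He never pays more than his bid for a click, and he is never paid.

The provider must be able to run the algorithm without seeing clicks on ads it does not display. We call the algorithm *implementable* if the following holds for every $b$. From the contexts, prices and coins, and the bits $x_s$ of earlier rounds with $r_s\le b$, one can decide whether $r_t\le b$ and, if so, compute $r_t$.

Finally, the provider has a finite class $\mathcal F$ of *models*, each of which maps contexts to CTRs in $[0,1]$.

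## 3 The Learning Algorithm

Implementability means that a price may depend only on clicks that were sold at lower prices. Our algorithm passes each impression down a hierarchy of narrower and narrower price intervals. A node of the hierarchy learns by selling a few impressions at the bottom of its interval. This affects only the bids inside the interval, and it costs little when the interval is narrow.

Let $L=10\ln T$ and $A=2\cdot10^5$. We assume that $T$ exceeds an absolute constant, and that $R\le T$, since our bounds are otherwise trivial.

**Scaled prices.** Put $a_t=p_t/2$ and $w_t=(x_t+p_t)/2$, so that $0\le a_t\le w_t\le1$. The algorithm outputs a real *scaled price* $y_t$ and posts $r_t=r(y_t)$. Here $r(y)=y/(1-y)$ on $[0,2/3]$, with $r(y)=0$ below this interval and $r(y)=2$ above it. The function $r$ is 9-Lipschitz, and it is convex on $(-\infty,2/3]$. The ad is displayed exactly when $y_t\le\beta$, where $\beta=b/(1+b)\le1/2$. For $0\le y\le2/3$,
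$$r(y)x_t-p_t=\frac{2(yw_t-a_t)}{1-y}.\tag{1}$$

**Nodes.** A node has a *width* $\gamma=2^{-\ell}$, where $\ell$ is its level, and a *center* $c\in\gamma\mathbb Z$. It is either *guided* or *plain*. The root is the guided node with $\gamma=1$ and $c=0$. For a given node, write
$$y_{\min}=c-16\gamma,\qquad y_-=c-8\gamma,\qquad y_+=c+8\gamma,\qquad y_{\max}=c+32\gamma .$$
Its *range* is $[y_-,y_+]$ and its *reach* is $[y_{\min},y_{\max}]$.

The visits to a node are divided into *epochs* $i=0,1,\dots$. Epoch $i$ lasts $2^iR/\gamma$ visits and has *sampling rate* $\rho=2^{-i-1}$. Each epoch starts afresh with the following state.

- A *balance* $s$, initially 0.
- A set of *estimators*. Each is a real number $u$, initially equal to its *home* $h$. A guided node has five estimators, with homes $c+k\gamma/2$ for integers $|k|\le2$. A plain node has one, with home $c$.
- At a guided node, a weight for each model, initially 1.

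Let $\varphi(u)$ be the point of the range nearest to $u$. Define
$$g(u)=\frac1{1+\exp\big(L-L|u-\varphi(u)|/\gamma\big)},\qquad \chi(s)=\min\{1,\max\{0,\gamma s\}\},\qquad \eta=\frac{\gamma^2}{AL}.$$
For a model $f$, let $y_f$ be the point of $[c-\gamma,c+\gamma]$ nearest to $p_t/(f(z_t)+p_t)$, where $0/0=0$.

**A visit.** Every round starts at the root. A guided node first draws a model $f$ in proportion to the weights, and takes as its *hint* the home nearest to $y_f$. If some estimator of the node is outside the range, that estimator handles the round. Otherwise the estimator whose home is the hint does. At a plain node the only estimator handles the round.

Let $u$ and $h$ be the state and home of this estimator, and let $\varphi=\varphi(u)$. The node takes one of four actions.

- **Test sale**, with probability $\rho$. Output $y_{\min}$.
- **Recovery sale**, with probability $\rho$. Output $y_{\min}$ with probability $\chi(s)$, and $y_{\max}$ otherwise.
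- **Boundary sale**, with probability $(1-2\rho)g(u)$. Output $\varphi$.
- **Pass**, with the remaining probability. Draw $j$ from the 33 multiples of $\gamma/2$ in the range, with probability proportional to $\exp(-4L|\varphi-j|/\gamma)$. If the node is guided and $|j-h|\le2\gamma$, go to the guided node with center $h$ on the next level. Otherwise go to the plain node with center $j$ on that level.

Only test sales change the state. After a test, the handling estimator moves from $u$ to the point $u'$ defined by
$$\int_u^{u'}g=\eta\,g(u)\,(a_t-\varphi w_t).\tag{2}$$
The balance increases by
$$\Delta s=\big((1+\chi(s))\,r(y_{\min})+(1-\chi(s))\,r(y_{\max})\big)x_t-2p_t .$$
At a guided node, the weight of each model $f$ is multiplied by $\exp\big(-\tfrac14(w_ty_f^2/2-a_ty_f)\big)$.

Inside the range $g$ is constant, and (2) becomes $u'=u+\eta(a_t-uw_t)$. As in a click-based algorithm, the estimator rises with the cost of an impression and falls with the charge for a click. Recovery sales earn back the discounts given on tests. Boundary sales absorb bursts of clicks that were too short for coarser nodes to notice.

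**Basic properties.** At most one estimator of a node is out of range at a time, since it handles all rounds until it returns. By induction, $|c|\le16-16\gamma$, so $|\varphi|\le16$. The centers of visited guided nodes lie in $[0,1]$. A node has $O(1)$ parents and $O(1)$ children, and its reach contains the reaches of its children.

A node passes nothing in epoch 0, which lasts $R/\gamma$ visits. Hence there are $O(L)$ levels and $O(T)$ nodes, each node has $O(L)$ epochs, and $1/\rho=O(T)$. A given number lies in the reach of $O(1)$ nodes per level, and so in the reach of $O(L^2)$ epochs. The expected number of test and recovery sales in an epoch is at most $R/\gamma$.

Let $\Lambda$ be the sum of $1/(\rho\gamma)$ over all epochs that start. A node with $N$ visits contributes at most $4N/R+4/\gamma$ to this sum. A visited node other than the root has a parent with $N'>R/(2\gamma)$ visits, so $1/\gamma<2N'/R$. As there are $O(LT)$ visits in all,
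$$\Lambda=O(LT/R).\tag{3}$$

**Proposition 1.** *The algorithm is implementable.*

*Proof.* Maintain only the nodes with $y_{\min}\le\beta$. This set contains the parents of its members. All its test sales are displayed, so the required clicks are observed. A round that leaves the set receives a scaled price above $\beta$. ∎

## 4 Fraud Resistance

We compare the advertiser's bill with what he would have paid for the same impressions in a pay-per-impression system.

**Definition 1.** *A pricing algorithm is $B$-fraud resistant if, for every bid $b$ and every adversary,*
$$\Big|\,\mathrm E\sum_{t=1}^T\mathbf 1[r_t\le b]\,(r_tx_t-p_t)\Big|\le B .$$

Suppose $B=o(T)$, the price is a constant $p$, and the ad always wins. Then the expected payment per impression is $p\pm o(1)$, with or without fraud, which is the guarantee of [10]. Definition 1 does not limit the amount of fraud, and it does not assume that any model is correct.

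**Theorem 1.** *In the setting of Section 2, the algorithm of Section 3 is $O(R\log^2T)$-fraud resistant.*

We first dispose of some unlikely events. Call a round *exceptional* if it is a boundary sale by an estimator inside the range, or if some pass draws a $j$ with $|j-\varphi|\ge\gamma/2$. This has probability $O(e^{-L})=O(T^{-10})$ per visit. We call an error *negligible* if its expected total over all epochs is $O(1)$. Exceptional rounds contribute negligibly to all the sums below. We drop the index $t$ inside sums.

The first lemma is the charging argument. For a node of width $\gamma$, call $\kappa:\mathbb R\to(0,1]$ *smooth* if $\ln\kappa$ is $(9L/\gamma)$-Lipschitz.

**Lemma 1.** *If $\kappa$ is smooth, then every step (2) satisfies $|u'-u|\le34\eta$ and*
$$\Big|\frac1\eta\int_u^{u'}\kappa\;-\;\kappa(u)(a-\varphi w)\Big|\le\frac\gamma8\,\kappa(u)\,w .$$

*Proof.* Let $D=a-\varphi w$, so that $|D|\le17w$. The function $g$ is smooth. Within distance $2\eta|D|$ of $u$, both $\ln g$ and $\ln\kappa$ therefore differ from their values at $u$ by at most $\tau=18\gamma|D|/A$. In particular $g\ge g(u)/2$ there, which gives $|u'-u|\le2\eta|D|$.

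Between $u$ and $u'$, the ratio $\kappa/g$ is within a factor $e^{\pm2\tau}$ of its value at $u$. By (2), the error is at most $4\tau\kappa(u)|D|=72\gamma\kappa(u)D^2/A$. The lemma follows from $D^2\le289w$. ∎

The second lemma says that the impressions reaching a node belong near its center, on every interval of time. For a node $n$, let $K(n)$ be the sum of $L/(\rho\gamma)$ over all started epochs of $n$ and of its parents. Then $\sum_nK(n)=O(L\Lambda)$. Also $L/\gamma\le\rho K(n)$ in every started epoch of $n$.

**Lemma 2.** *With probability $1-O(T^{-6})$, the following holds for every node $n$, every epoch of $n$, and every interval of time. Summing over the tests of that epoch in that interval,*
$$\sum_{\rm tests}\big(a-(c+7\gamma)w\big)\le O(\rho K(n))\qquad\text{and}\qquad\sum_{\rm tests}\big((c-7\gamma)w-a\big)\le O(\rho K(n)).$$

*Proof.* We use a standard martingale bound. Let $Z_t\in[0,1]$ be adapted, with conditional means $m_t$, and let $0<\varepsilon\le1$. Then on a fixed interval, with probability at least $1-2e^{-L}$,
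$$\Big|\sum Z_t-\sum m_t\Big|\le\varepsilon\sum m_t+L/\varepsilon.\tag{4}$$
This follows from $\mathrm E_t\exp(\pm\varepsilon(Z_t-m_t))\le\exp(\varepsilon^2m_t)$. We apply (4) separately to sums of $a$ and of $w$, conditioning on everything up to the moment a node chooses its action, including $x_t$. There are $O(T^3L)$ applications, so a union bound covers them all. We prove the first inequality; the second is symmetric.

Let $y=c+6\gamma$. We first show that on every interval,
$$\sum_{\text{visits to }n}(a-yw)\le O(K(n)).\tag{5}$$
At the root this holds because $a\le w$. For any other node, fix a parent, one of its epochs, and one of its estimators that can pass rounds to $n$. Denote the parent's parameters by $\gamma'=2\gamma$, $\rho'$ and $\eta'$.

In state $u$, this estimator passes a round to $n$ with probability $(1-2\rho')\kappa(u)$, for a fixed function $\kappa$. This function is smooth for the parent: the factor $1-g$ contributes $L/\gamma'$ to the Lipschitz constant of $\ln\kappa$, and the choice of $j$ contributes $8L/\gamma'$. Moreover,
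$$\int_{\mathbb R}\kappa\le\int_{\mathbb R}(1-g)\le20\gamma'.$$
Finally, $\kappa(u)=O(e^{-L})$ unless $|\varphi(u)-c|\le5\gamma$, in which case $y-\varphi(u)\ge\gamma'/2$.

Sum Lemma 1 over this estimator's tests in the interval. The integrals telescope, and we obtain
$$\sum_{\rm tests}\kappa(u)(a-yw)\le\frac{20\gamma'}{\eta'}+O(1)-\Big(\frac{\gamma'}2-\frac{\gamma'}8\Big)\sum_{\rm tests}\kappa(u)w.\tag{6}$$

Let $S=\sum\kappa(u)(a-yw)$ and $W=\sum\kappa(u)w$, taken over all rounds that the estimator handles in the interval. Use (4) with $\varepsilon=\gamma'/200$. Since $a\le w$ and $|y|\le16$, the left side of (6) is at least $\rho'(S-17\varepsilon W)-17L/\varepsilon$. The sum on its right side is at least $\rho'(1-\varepsilon)W-L/\varepsilon$. As $34\varepsilon\le\frac38(1-\varepsilon)\gamma'$, it follows that
$$S+17\varepsilon W\le O\big(L/(\rho'\gamma')\big).$$
By (4) again, the sum of $a-yw$ over the rounds this estimator passes to $n$ is at most $(1-2\rho')(S+17\varepsilon W)+17L/\varepsilon$. Adding over parents, epochs and estimators proves (5).

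Now apply (4) to the tests of $n$ itself, with $\varepsilon=\gamma/200$:
$$\sum_{\rm tests}\big(a-(y+\gamma)w\big)\le\rho\sum_{\rm visits}(a-yw)-\rho(\gamma-17\varepsilon)\sum_{\rm visits}w+\frac{17L}\varepsilon .$$
By (5), this is at most $O(\rho K(n))$. ∎

Every per-epoch quantity to which we apply Lemma 2 is $O(T^2)$. The event on which the lemma fails is therefore negligible.

*Proof of Theorem 1.* Every round is sold in exactly one epoch of one node. We fix an epoch of a node $n$, write $K=K(n)$, and bound the contributions of its sales. All estimates hold up to negligible errors.

*Boundary sales.* Fix an estimator, and let
$$G(u)=\int_{y_+}^{\max\{u,y_+\}}g .$$
Inside the range $g\le e^{-L}$. So by (2), each test of this estimator satisfies
$$\frac{G(u')-G(u)}\eta=\mathbf 1[u>y_+]\,g(u)\,(a-y_+w)+O(e^{-L}).$$
A round handled in state $u$ is a test with probability $\rho$, and a boundary sale with probability $(1-2\rho)g(u)$. Hence the expected sum of $a-y_+w$ over this estimator's boundary sales at $y_+$ equals
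$$\frac{1-2\rho}\rho\;\mathrm E\,\frac{G(u_{\rm end})}\eta,$$
where $u_{\rm end}$ is its final state.

Clearly $0\le G(u_{\rm end})\le\max\{0,u_{\rm end}-y_+\}$. Suppose $u_{\rm end}>y_+$, and consider the time since the estimator last crossed $y_+$. Just after that crossing, $(u-y_+)/\eta\le34$. Since then, it has handled every test of the node. By Lemma 1 with $\kappa=1$, each of these tests raised $u/\eta$ by at most $a-(c+7\gamma)w$. Lemma 2 gives $(u_{\rm end}-y_+)/\eta=O(\rho K)$.

The argument at $y_-$ is symmetric. Thus for $y\in\{y_-,y_+\}$,
$$\Big|\,\mathrm E\sum_{\text{boundary sales at }y}(a-yw)\Big|=O(\mathrm EK).\tag{7}$$
These sales have a common price, so either all are displayed or none is. If $0\le y\le\beta$, then (1) and (7) bound their contribution by $O(\mathrm EK)$. If $y<0$, then $r(y)x-p=-2a$ and $0\le a\le a-yw$, so the same bound holds.

*Test and recovery sales.* If $y_{\min}>\beta$, none is displayed. If $y_{\min}\le\beta$ and $y_{\max}>2/3$, then $\beta$ is in the reach and $\gamma>1/288$. The expected number of these sales is then $O(R)$, and so is their contribution.

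Suppose from now on that $y_{\max}\le2/3$. We claim that throughout the epoch
$$|s|=O(K).\tag{8}$$
Each test changes $s$ by at most 4. While $s\ge1/\gamma$, we have $\chi(s)=1$, so
$$\Delta s\le2\big(r(c-7\gamma)x-p\big).$$
The right side is nonpositive if $c-7\gamma<0$. Otherwise it is a fixed multiple, at most 12, of $(c-7\gamma)w-a$. By Lemma 2, a run of such tests raises $s$ by $O(K)$.

While $s\le0$, we have $\chi(s)=0$. Since $y_+$ is the midpoint of the reach, convexity and (1) give
$$\Delta s\ge2\big(r(y_+)x-p\big)\ge\frac{4\big((c+7\gamma)w-a\big)}{1-\max\{y_+,0\}}.$$
By Lemma 2, a run of such tests lowers $s$ by $O(K)$. This proves (8).

If $y_{\max}\le\beta$, all test and recovery sales are displayed. At each visit, their expected contribution is $\rho\,\Delta s$, which is also the expected change in the balance. Their total contribution is therefore $\mathrm Es_{\rm end}=O(\mathrm EK)$.

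The remaining case is $y_{\min}\le\beta<y_{\max}$. Let $y$ be any point of the reach, and let $\psi:\mathbb R\to[0,2]$ be $\gamma$-Lipschitz. Since $r$ is Lipschitz, $r(y)x-p=\Delta s/2+O(\gamma)$. Also $\psi(s)\Delta s=\int_s^{s+\Delta s}\psi+O(\gamma)$. The expected number of tests is at most $R/\gamma$, so (8) gives
$$\Big|\,\mathrm E\sum_{\rm tests}\psi(s)\big(r(y)x-p\big)\Big|=O(\mathrm EK+R).\tag{9}$$
The displayed sales are those at $y_{\min}$, and they occur with probability $\rho(1+\chi(s))$ per visit. Their contribution is bounded by (9), with $y=y_{\min}$ and $\psi=1+\chi$.

*Summing up.* Each epoch contributes $O(\mathrm EK(n))$. The $O(L^2)$ epochs whose reach contains $\beta$ contribute a further $O(R)$ each. Every node has $O(L)$ epochs, so by (3) the total is
$$O(L^2\,\mathrm E\Lambda+L^2R)=O(L^3T/R+L^2R)=O(L^2R).\qquad∎$$

## 5 Regret

A mechanism could resist fraud by never displaying the ad. We now show that ours displays it nearly when it should.

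Fix a model $f^*\in\mathcal F$, and let $\lambda_t=f^*(z_t)$. Let $\mu_t$ be the conditional expectation of $x_t$ given the past, $z_t$ and $p_t$. Define
$$C=\mathrm E\sum_t|\mu_t-\lambda_t| .$$
If genuine impressions are clicked with probability $\lambda_t$, and the adversary chooses the outcomes of the others, then $C$ is at most the expected number of fraudulent impressions. The algorithm knows neither $f^*$ nor $C$. The *regret* of an advertiser who bids his value $v$ is the expected loss of welfare,
$$\mathrm{Reg}=\mathrm E\sum_t\Big(\max\{0,v\lambda_t-p_t\}-\mathbf 1[r_t\le v]\,(v\lambda_t-p_t)\Big).$$

**Theorem 2.** *In the setting of Section 2, for every adversary and every $v\in[0,1]$, the algorithm of Section 3 satisfies:*

*(a) for every $f^*\in\mathcal F$, $\ \mathrm{Reg}=O\big((R+C)\log^2T\big)$;*

*(b) $\ \mathrm E\sum_t\mathbf 1[r_t\le v](vx_t-p_t)\ge\max\big\{0,\ \mathrm E\sum_t(vx_t-p_t)\big\}-O(R\log^2T)$.*

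*Proof.* Let $\beta=v/(1+v)$. For part (a), put $\bar w_t=(\lambda_t+p_t)/2$ and $\theta_t=p_t/(\lambda_t+p_t)$, so that $a_t=\theta_t\bar w_t$. We have $v\lambda_t-p_t=2(\beta-\theta_t)\bar w_t/(1-\beta)$. A round therefore causes regret only if $\beta$ lies between $y_t$ and $\theta_t$, and it then causes at most $4|y_t-\theta_t|\bar w_t$.

Call a hint $\hat h$ at a node of width $\gamma$ *wrong* if $|\hat h-\theta_t|>\gamma/2$. The *error* of the visit is $|\hat h-\theta_t|\bar w_t$ if the hint is wrong, and 0 otherwise. We first bound the expected total error $\mathcal E$ over all visits to guided nodes. We then charge the regret to it.

*The hints.* Fix an epoch of a guided node. For a model $f$, let $d=y_f-y_{f^*}$. Its loss exceeds that of $f^*$ by
$$X=d\Big(w\,\frac{y_f+y_{f^*}}2-a\Big).$$
Both $y_f$ and $y_{f^*}$ lie in $[0,1]$, so $|X|\le|d|w\le1$.

Normalize the weights so that $f^*$ keeps weight 1. Their sum starts at $|\mathcal F|$ and never falls below 1. Using $e^{-\xi}\le1-\xi+\xi^2$ for $|\xi|\le1$, we get the usual bound
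$$\sum_{\rm tests}\mathrm E_f\big[X-X^2/4\big]\le4\ln|\mathcal F|,$$
where $f$ is drawn according to the current weights.

The point $y_{f^*}$ is the projection of $\theta_t$ on an interval containing $y_f$, so $d(y_{f^*}-\theta_t)\ge0$. If $x_t$ had mean $\lambda_t$, the mean of $X$ would thus be at least $d^2\bar w/2$. With the actual mean $\mu_t$, the mean of $X-X^2/4$ is at least $d^2\bar w/4-2\gamma|\mu-\lambda|$. Each visit is a test with probability $\rho$, so for the models actually drawn,
$$\mathrm E\sum_{\rm visits}d^2\bar w\le\frac{16\ln|\mathcal F|}\rho\Pr[\text{the epoch starts}]+8\gamma\,\mathrm E\sum_{\rm visits}|\mu-\lambda|.\tag{10}$$

Call a visit a *miss* if its hint is wrong although $|\theta_t-c|\le\gamma$. In a miss, $y_{f^*}=\theta_t$ and $|d|>\gamma/4$. Divide (10) by $\gamma$ and sum over all epochs. Since a round visits $O(L)$ nodes,
$$\mathrm E\sum_{\rm misses}\gamma\bar w=O\big(\mathrm E\Lambda\cdot\ln|\mathcal F|+LC\big).$$

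In a round that is not exceptional, an estimator that is out of range never passes to a guided node. Each guided node after the root is therefore centered at the preceding hint. Hence the first wrong hint of the round is a miss. If it occurs at width $\gamma$, then it and all later hints are within $3\gamma$ of $\theta_t$. By (3),
$$\mathcal E=O\big(L\,\mathrm E\Lambda\cdot\ln|\mathcal F|+L^2C\big)=O\big(L^2(R+C)\big).\tag{11}$$

*The estimators.* We next show that estimators seldom stray from home. Fix an estimator with home $h$ in an epoch of a guided node, and let
$$\kappa(u)=\min\big\{1,\ \exp\big(2L(u-h-2\gamma)/\gamma\big)\big\}.$$
This function is smooth. By Lemma 1,
$$\sum_{\rm tests}\kappa(u)\big((\varphi-\gamma/8)w-a\big)\le-\frac1\eta\int_h^{u_{\rm end}}\kappa\le\frac1\eta\int_{-\infty}^h\kappa=O(e^{-4L}/\gamma).$$
Take expectations and divide by $\rho$. Given the past, $z_t$ and $p_t$, the bit $x_t$ is independent of the current coins. So, summing over the rounds that the estimator handles, up to a negligible error,
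$$\mathrm E\sum\kappa(u)\,\bar w\,(\varphi-\gamma/8-\theta)\le O\Big(\mathrm E\sum|\mu-\lambda|\Big).\tag{12}$$

We claim that each term on the left is at least $\frac\gamma2\kappa(u)\bar w$, less $O(e^{-L})$ and a constant times the error of the visit. There are four cases.

- The hint $\hat h$ is wrong. The claim follows from $|\varphi-\hat h|\le9\gamma$ and $\gamma<2|\hat h-\theta|$.
- We have $u\le h+3\gamma/2$. Then $\kappa(u)\le e^{-L}$.
- Neither of these holds, and $h$ is the hint. Then $\varphi-\theta\ge\gamma$.
- Neither of the first two holds, and $h$ is not the hint. Then the estimator is out of range, so $\varphi=y_+$, while $\theta\le c+3\gamma/2$.

The same reasoning applies to states below $h-2\gamma$. Summing (12) and its mirror image over all estimators of guided nodes, and using (11), we obtain
$$\mathrm E\sum_{\text{guided visits}}\gamma\bar w\,\mathbf 1\big[|u-h|>2\gamma\big]=O(\mathcal E+LC)=O\big(L^2(R+C)\big).\tag{13}$$

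*Charging the regret.* Take a round that is not exceptional, and consider the last guided node it visits. The scaled price $y_t$ lies in the reach of this node. If the hint there is wrong, the regret of the round is at most a constant times the error of the visit. These rounds are covered by (11).

If the hint is not wrong, then $\theta_t$ also lies in the reach. The regret is then $O(\gamma\bar w_t)$, and it is zero unless $\beta$ is in the reach. Test and recovery sales of this kind cost $O(R)$ in expectation in each of $O(L^2)$ epochs. Any other such round is a boundary sale or a pass to a plain node. In both cases $|u-h|>2\gamma$, so it is covered by (13). This proves (a).

For part (b), a displayed round has $vx_t-p_t\ge r_tx_t-p_t$, so Theorem 1 gives the comparison with 0. For the other comparison, we bound from above the expected sum of $vx-p=2(\beta w-a)/(1-\beta)$ over the rounds that are not displayed. Fix an epoch.

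- Boundary sales at $y>\beta$ contribute at most $O(\mathrm EK)$, by (7) and $\beta w-a\le yw-a$.
- If $y_{\min}>\beta$, the test and recovery sales together contribute twice as much in expectation as the tests alone. This is at most $O(\mathrm EK)$ by Lemma 2, since $\beta<c-7\gamma$.
- If $y_{\min}\le\beta<y_{\max}\le2/3$, only recovery sales at $y_{\max}$ remain. Apply (9) with $y=\beta$ and $\psi=1-\chi$.
- If $y_{\min}\le\beta$ and $y_{\max}>2/3$, the expected number of test and recovery sales is $O(R)$.

These bounds sum to $O(L^2R)$, as in Theorem 1. ∎

## 6 Simpler Algorithms and Lower Bounds

We first show why the estimates must depend on prices. Consider any estimator that uses only the outcomes and times of earlier impressions, as all the algorithms of [10] do. Suppose that on the sequence of outcomes $1,0,1,0,\dots$ its estimates stay at least $2p$, for some constant $0<p\le1/2$. Then a bid of 1 wins every round at prices $p$ and $2p$.

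Let $T$ be even, and compare two scenarios with these outcomes. In the first, the clicked impressions cost $2p$ and the others cost $p$. In the second, the prices are reversed. The estimates are the same in both, and so is the pay-per-impression bill of $3pT/2$. But the first pay-per-click bill is twice the second. One of them must therefore be off by at least $pT/2$.

Next we show that the dependence on $T$ in Theorem 1 cannot be improved, apart from logarithms. This is so even without fraud, and even if all clicks are observed.

**Proposition 2.** *Suppose a pricing algorithm is $B$-fraud resistant. Suppose also that its regret is at most $T/40$ when $v=1$, all prices are $1/4$, and clicks are independent with probability $1/2$. Then $B=\Omega(\sqrt T)$.*

*Proof.* Let $\varepsilon=1/(20\sqrt T)$. In scenario $i\in\{0,1\}$, all prices are $1/4$ and clicks are independent with probability $\nu_i=1/2+i\varepsilon$. By Pinsker's inequality, the two scenarios are within total variation distance $1/10$. The fair prices per click, $q_i=1/(4\nu_i)$, satisfy $q_0-q_1\ge\varepsilon/2$.

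Let $D_i(b)$ be the expectation in Definition 1, in scenario $i$. Since $x_t$ is independent of $r_t$,
$$\nu_i\,\mathrm E_i\sum_t\mathbf 1[r_t\le1]\,|r_t-q_i|=D_i(1)-2D_i(q_i)\le3B.\tag{14}$$

Choose $t$ uniformly at random. In scenario 0, each round with $r_t>1$ causes regret $1/4$, so $r_t\le1$ with probability at least $9/10$. Let $m=(q_0+q_1)/2$. One of the intervals $[0,m]$ and $(m,1]$ contains $r_t$ with probability at least $9/20$ in scenario 0, and hence at least $7/20$ in both scenarios. This interval is at distance at least $\varepsilon/4$ from one of the $q_i$. For that $i$, the left side of (14) is $\Omega(\varepsilon T)$. ∎

Both terms in Theorem 2(a) are also needed for some classes $\mathcal F$, up to logarithmic factors. Take $v=1$ and price $1/2$. Dividing the rounds among $d\le T$ contexts, with CTRs $1/2\pm\Theta(\sqrt{d/T})$, gives $2^d$ models and regret $\Omega(\sqrt{dT})$ by the usual two-point argument. For the other term, consider $C$ unclicked impressions in one context. They may come from CTR 0 without fraud, or from CTR 1 with fraud, and the two resulting regrets add up to $C/2$.

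## 7 Discussion

We have shown that, for one pay-per-click advertiser facing known prices, fraud resistance costs only logarithmic factors in worst-case regret. We close with an application and some remaining questions.

**Pay-Per-Acquisition Marketplaces.** When advertisers pay for sales that they report themselves, they may hide sales or invent them. It was suggested in [10] that fraud-resistant learning removes the incentive to do so, and the idea was pursued in [12]. Nazerzadeh, Saberi and Vohra [13] gave asymptotically truthful mechanisms for several advertisers. For one advertiser, our theorems give a square-root guarantee against all joint deviations in the bid and the reports, with contexts and changing prices.

**Corollary 1.** *Let the contexts and prices be fixed in advance. Suppose a display in round $t$ produces an acquisition independently with probability $f^*(z_t)$, where $f^*\in\mathcal F$. Run the algorithm on the advertiser's reports, each made before he learns that round's $r_t$. Then no combination of a bid in $[0,1]$ and a reporting strategy gains more than $O(R\log^2T)$ in expectation over truthful behavior. Under every strategy, the provider's expected revenue is at least $\sum_tp_t-O(R\log^2T)$.*

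*Proof.* Let $x_t$ be the report he would make if his ad were displayed. This defines a valid adversary. By Theorem 1, his expected utility under any strategy is within $O(R\log^2T)$ of
$$\mathrm E\sum_t\mathbf 1[r_t\le b]\,(v\lambda_t-p_t).$$
This is at most $\sum_t\max\{0,v\lambda_t-p_t\}$. Truthful behavior has $C=0$, and by Theorem 2(a) it comes within $O(R\log^2T)$ of that maximum. The revenue bound follows from Theorem 1, since the remaining impressions are sold at $p_t$. ∎

**Several Pay-Per-Click Advertisers.** If the competitors also pay per click, the price of an impression is itself learned. Our square-root bound does not cover this case. The known method of combining exponential weights with the minimax theorem [14] does give the exponent $2/3$, the same as in the lower bounds of [3, 6]. We record this for comparison. Here models and clicks are vectors with one coordinate per advertiser, and $C$ is defined with the maximum norm. Regret is measured against displaying, in each round, the ad with the highest bid times CTR under $f^*$.

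**Proposition 3.** *Let $k\ge2$ advertisers bid in a finite set $\mathcal B\subset[0,1]$. Put $N=|\mathcal B|^k(2k+|\mathcal F|)$, and suppose $\rho=(k\ln N/T)^{1/3}\le1$. There is a mechanism, truthful for all fixed contexts, clicks and coins, with regret $O(\rho T+C)$. Against every adversary, each advertiser's expected bill is within $O(\rho T)$ of the expected sum of the per-impression second prices in the auctions he wins.*

*Proof.* With probability $\rho$, display a uniformly random ad for free. Otherwise draw estimates $q\in\{1/T,2/T,\dots,1\}^k$ and run the auction of [10]: the winner $i$ maximizes $b_iq_i$ and pays $p/q_i$ per click, where $p$ is the second-highest product. The estimates will use only the free displays, so the mechanism is truthful.

Consider the following $N$ functions of $(q,x)$. For each bid profile and each advertiser $i$, take $\pm\mathbf 1[i\text{ wins}]\,p\,(x_i/q_i-1)$. For each bid profile and each model, take $b_jx_j-b_ix_i$, where $j$ is the model's preferred ad and $i$ is the winner. These functions are affine in $x$. If $q$ is obtained by rounding a vector $\bar x\in[0,1]^k$ up to the grid, each is at most $1/T$ at $(q,\bar x)$. By the minimax theorem, for any weights on the functions there is a distribution of $q$ under which their weighted average has mean at most $1/T$ for every $x$. Draw $q$ from this distribution.

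Update the weights exponentially, at rate $\alpha=\rho^2/(2k)$, using each function's mean over $q$ at the importance-weighted estimate of $x_t$. These gains are unbiased, are at most $2k/\rho$ in absolute value, and have second moment $O(k/\rho)$. Each function therefore has expected sum at most $1+\ln N/\alpha+O(\alpha Tk/\rho)=O(\rho T)$. The first family gives the bound on the bills. The second gives the regret, after adding $\rho T$ for the free displays and $2C$ for replacing $\mu_t$ by $\lambda_t$. ∎

We do not know whether truthfulness in expectation, as in [2, 9], permits square-root fraud resistance for several advertisers. We also leave open whether Theorem 1 can be made to hold with high probability, and whether it extends to several slots.

**Computational Issues.** In the algorithm of Section 3, a round visits $O(\log T)$ nodes, with $O(|\mathcal F|)$ operations on real numbers at each. Equation (2) can be solved in closed form. We have made no attempt to optimize the constants, which are large. Unlike the simplest click-based algorithms, ours stores a number of nodes that can grow polynomially in $T$. It would be interesting to know whether square-root fraud resistance is possible with polylogarithmic memory.
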